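# Estimation of a diffusion coefficient under a time-dependent drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

A one-dimensional diffusion is observed at times $i\Delta$, $0\le i\le n$, where $\Delta\to0$ and $n=\Delta^{-A+o(1)}$ with $1<A<\infty$. The drift is an unknown bounded continuous function of time and state, pointing inwards outside a compact set. We show that a mixture of such drifts can imitate a change in the diffusion coefficient to within any prescribed power of $\Delta$. Over Besov balls with $s>1+1/p$, the minimax $L_\gamma$ risk ($p\le\gamma<\infty$) is therefore at least of order $\Delta^\beta$ for an explicit $\beta<1$, however large $A$ is. An adaptive estimator matches our lower bound when $A$ exceeds an explicit threshold, and attains the classical rate up to logarithms below it. The threshold is smaller than 2, so the usual condition $n\Delta^2\to0$ does not preserve the classical rate. For Hölder balls of order $s>1$ and uniform loss, we find the exact minimax constant above the threshold, outside an explicit null set of pairs $(s,A)$. It is a step function of $A$.

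*Keywords:* Minimax lower bounds; Exact constants; Diffusion processes; Discrete observations; Nuisance drift; Besov spaces

## 1. Introduction and main results

### 1.1. Objectives

Hoffmann (1999) considers the estimation of a diffusion coefficient $\sigma^2(x)$ under two sampling schemes. On a fixed time interval, he obtains the rates of density estimation over Besov balls, and the drift $b(t,x)$ needs no smoothness beyond continuity. On a long interval, with step $\Delta$ and $n\Delta^2\to0$, he states the same rates for a smooth drift $b(x)$ which does not depend on time. He remarks there that the smoothness of either coefficient has no effect on the rate for the other.

We determine how far the first kind of drift can be carried into the second scheme. The classical rates survive up to a threshold, which is reached strictly before the condition $n\Delta^2\to0$ fails. Beyond it, the order of the minimax risk depends on $\Delta$ alone, for every polynomial number of observations.

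Nothing of this kind occurs for smooth homogeneous drifts. In parametric models, Kessler (1997) needs only $n\Delta^r\to0$ for some $r$. Comte et al. (2007) obtain the classical nonparametric rate under the usual sampling condition. For reflected diffusions, Gobet et al. (2004) obtain a polynomial rate in $n$ even when $\Delta$ is fixed; see also Chorowski (2018).

The closest lower bounds known to us concern variance estimation under an irregular mean. They are due to Wang et al. (2008) for regression and to Kotekal (2024) for bounded Gaussian means, and rest on moment matching. In our model they correspond to a drift depending on time only, which shifts each increment by $O(\Delta)$ and hides a change of $\sigma^2$ of order at most $\Delta$. In the other direction, bounding the drift terms of a squared increment in absolute value leaves an error of order $\Delta^{1/2}$. The true exponent lies strictly between $1/2$ and $1$.

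Our lower bound has two steps. First, a drift which deforms the state space and undoes the deformation before the next observation imitates a change of $\sigma^2$ to first order. Second, random oscillating drifts remove what is left, to any order. The construction is precise enough to give the exact minimax constant.

### 1.2. Assumptions and construction of an estimator

(1) Let
$$X_t=x_0+\int_0^t b(u,X_u)\,du+\int_0^t\sigma(X_u)\,dW_u,\qquad a=\sigma^2. \tag{1}$$
We observe $X^{(n)}=(X_{i\Delta},\ 0\le i\le n)$, with $\Delta=\Delta_n$, and estimate $a$ on $D=[0,1]$. Fix positive constants $m_0,\dots,m_5$ with $m_1<m_2$, $m_4<m_0$ and $m_5>1$.

**Assumption A.** The drift belongs to the set $\mathscr V$ of continuous functions on $[0,\infty)\times\mathbb R$ such that $|b|\le m_0$, and $\operatorname{sgn}(x)b(t,x)\le -m_4$ for $|x|\ge m_5$.

**Assumption B.** The function $a$ belongs to $\mathscr U=\{a\in\mathscr C^1(\mathbb R): m_1\le a\le m_2,\ \|a'\|_\infty\le m_3\}$.

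**Assumption C.** We have $\Delta\to0$ and $\log n/\log(1/\Delta)\to A\in(1,\infty)$.

Eq. (1) then has a solution, which is unique in law. For $1\le\gamma\le\infty$ and a class $\Sigma$, set
$$\mathscr R_\gamma(T,\Sigma)=\sup_{a\in\Sigma\cap\mathscr U}\ \sup_{b\in\mathscr V}E_{a,b}\|T-a\|_{L_\gamma(D)},\qquad \mathscr R_\gamma^*(\Sigma)=\inf_T\mathscr R_\gamma(T,\Sigma),$$
where $T$ ranges over all estimators based on $X^{(n)}$.

(2) Put $Y_i=\Delta^{-1}(X_{(i+1)\Delta}-X_{i\Delta})^2$. Sums over the observations will run over $1/\Delta\le i<n$. Fix an integer $\kappa\ge2$, and call $j$ a *level* if $\Delta^{1/2}\le2^{-j}\le\Delta^{1/(1+2\kappa)}$.

For a dyadic interval $I=[x_I,x_I+2^{-j})$, let $w_I(x)=2^jw(2^j(x-x_I))$, where $w(u)=(u(1-u))_+$. Let $\hat a_I$ minimize
$$\sum_i w_I(X_{i\Delta})\{Y_i-\Pi(X_{i\Delta})\}^2$$
over polynomials $\Pi$ of degree at most $\kappa$. Write $\hat a_j(x)=\hat a_I(x)$ for $x\in I$, and
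$$\lambda_j=\Lambda\Big(\sqrt{2^j\log n/n}+2^j\Delta\Big). \tag{2}$$
Following Lepski et al. (1997), let $\hat\jmath(x)$ be the smallest level $j$ such that $|\hat a_j(x)-\hat a_l(x)|\le4\lambda_l$ for all levels $l\ge j$. The estimator $T_n(x)$ is the projection of $\hat a_{\hat\jmath(x)}(x)$ on $[m_1,m_2]$.

### 1.3. Main results

Let $B_{spq}$ be the ball of radius $L>0$ in the Besov space on $D$. Set
$$\alpha=\frac{s}{1+2s}\wedge\frac{s-1/p+1/\gamma}{1+2s-2/p},\qquad \beta=\frac{s}{1+s}\wedge\frac{s-1/p+1/\gamma}{1+s-1/p}, \tag{3}$$
and $\ell_n=(\log n)^{(1-p/q)_+/\gamma}$. Define
$$z_n=\begin{cases}(\log n/n)^\alpha,&\gamma\ne p(1+2s),\\ (\log n/n)^\alpha\,\ell_n,&\gamma=p(1+2s),\end{cases}\qquad r_n=\begin{cases}\Delta^\beta,&\gamma\ne p(1+s),\\ \Delta^\beta\ell_n,&\gamma=p(1+s).\end{cases}$$

**Theorem 1.** *Under Assumptions A–C, let $1\le p\le\gamma<\infty$, $1\le q\le\infty$ and $1+1/p<s\le\kappa$. If $\Lambda$ is large enough, depending only on $\kappa$ and $m_0,\dots,m_5$, then*
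$$\limsup_{n\to\infty}\,(z_n+r_n)^{-1}\mathscr R_\gamma(T_n,B_{spq})<\infty.$$

Our main result is that no estimator can remove the term $r_n$.

**Theorem 2.** *Under Assumptions A–C, let $1\le p\le\gamma<\infty$, $1\le q\le\infty$ and $s>1+1/p$. Then*
$$\liminf_{n\to\infty}\,r_n^{-1}\mathscr R_\gamma^*(B_{spq})>0.$$

**Remark.** (1) We have $1<\beta/\alpha<2$. If $A<\beta/\alpha$, the classical rate $n^{-\alpha}$ is attained up to logarithms. If $A>\beta/\alpha$, the minimax rate is exactly $r_n$, and $T_n$ attains it without knowing $(s,p,q,L)$. For $\gamma=p$ the threshold is $(1+2s)/(1+s)$.

(2) The new rate has its own elbow, at $\gamma=p(1+s)$. This lies inside the dense zone $\gamma<p(1+2s)$ of the classical theory.

(3) The least favourable drifts oscillate at the sampling frequency. They are allowed in the fixed-interval model of Hoffmann (1999), but not in his Theorem 6, which our results therefore do not contradict. We make no claim for fixed $\Delta$, or when $n$ exceeds every power of $1/\Delta$.

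### 1.4. The exact constant

Write $s=l+s'$ with $l$ an integer and $0<s'\le1$. Let $[g]_s$ be the Hölder seminorm of order $s'$ of $g^{(l)}$ on $\mathbb R$, and let $\mathscr H(s,L)=\{a:[a]_s\le L\}$. Define
$$\begin{aligned}K_s&=\sup\{|G'(0)|:\ \|G\|_\infty\le1,\ [G']_s\le1\},\\ c_N&=\min\Big\{\int_0^1|Q|:\ Q\text{ a polynomial of degree}\le N,\ Q(1)-Q(0)=1\Big\}.\end{aligned} \tag{4}$$
The first is a Landau–Kolmogorov constant, computed for integer $s$ by Kolmogorov (1949). For the second, $c_1=1/4$, $c_3=(\sqrt2-1)/4$, and $c_N=c_{N+1}>c_{N+2}$ for odd $N$ (see the Appendix).

**Theorem 3.** *Under Assumptions A–C, let $s>1$ and $A>(1+2s)/(1+s)$, so that*
$$\vartheta=\frac{\min\{(1+s)A-(2+s),\ 1+s\}}{s-1}>1.$$
*Suppose that $\vartheta$ is not an odd integer, and let $N$ be the largest odd integer below $\vartheta$. Then*
$$\mathscr R_\infty^*(\mathscr H(s,L))=(1+o(1))\,K_s\,L^{1/(1+s)}\,(2c_Nm_0m_2\Delta)^{s/(1+s)}.$$

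**Remark.** (1) For $s>2$ we always have $N=1$. For example, if $s=3$, the minimax risk is equivalent to $(64L/375)^{1/4}(m_0m_2\Delta)^{3/4}$ for every $A>7/4$. Passing from $\Delta^{-2}$ to $\Delta^{-1000}$ observations does not even improve the constant.

(2) For $1<s<2$, the constant drops at $A=(2+s+N(s-1))/(1+s)$ for each odd $N$ with $3\le N<(s+1)/(s-1)$. At these points, Hermite polynomials of degree up to $N+1$ in the increments become useful.

(3) If $\vartheta$ is an odd integer, the proof gives the lower bound with $c_\vartheta$ and the upper bound with $c_{\vartheta-2}$. The estimators used for Theorem 3 are not adaptive.

## 2. Proofs

We denote by $C$ constants which may change from line to line, and by $g_v$ the centred Gaussian density with variance $v$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$, uniformly in $(a,b)$. Throughout, $n$ is large enough.

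### 2.1. Proof of Theorem 1

#### 2.1.1. Preliminary lemmas

Let $\mathsf p_{u,t}(x,\cdot)$ be the density of $X_{u+t}$ given $X_u=x$.

**Lemma 1.** *Let $0<\delta<1$ and $0<t\le2$. With constants depending only on $\delta$ and on bounds for $a$, $1/a$, $|a'|$ and $|b|$:*

(i) $C^{-1}g_{t/C}(y-x)\le \mathsf p_{u,t}(x,y)\le Cg_{Ct}(y-x)$;

(ii) $|\mathsf p_{u,t}(x,y)-\mathsf p_{u,t}(x,y')|\le C|y-y'|^{1-\delta}$ *if $t\ge1$;*

(iii) $|\mathsf p_{u,t}(x,y)-g_{a(x)t}(y-x)|\le C\sqrt t\,g_{Ct}(y-x)$.

**Proof.** Let $F'=1/\sigma$. The process $F(X)$ has unit diffusion coefficient and a bounded drift $b^F$. Its density $\mathsf q_t$ satisfies $\mathsf p_{u,t}(x,y)=\mathsf q_t(F(y))F'(y)$. The two-sided bound (i) for $\mathsf q_t$ is that of Aronson (1968), and it passes to $\mathsf p$. Duhamel's formula reads
$$\mathsf q_t=g_t(\cdot-F(x))-\int_0^t g'_{t-r}*(b^F_{u+r}\mathsf q_r)\,dr. \tag{5}$$

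For (ii), split the integral at $r=1/2$. For $r\le1/2$, use $\|g''_{t-r}\|_\infty\le C$. For $r\ge1/2$, use $\|\mathsf q_r\|_\infty\le C$ and $\|g'_v(\cdot+z)-g'_v\|_1\le C|z|^{1-\delta}v^{-1+\delta/2}$.

For (iii), the integral in (5) is at most $C\sqrt t\,g_{Ct}(\cdot-F(x))$ in absolute value, by (i). Moreover,
$$g_t(F(y)-F(x))F'(y)=\frac{\sigma(\xi)}{\sigma(y)}\,g_{a(\xi)t}(y-x)$$
for some $\xi$ between $x$ and $y$. This differs from $g_{a(x)t}(y-x)$ by at most $C|y-x|g_{Ct}(y-x)$. □

Let $\mu_i$ be the conditional density of $X_{i\Delta}$ given the past at time $\lfloor i\Delta\rfloor-1$, and let $\bar\mu=n^{-1}\sum_i\mu_i$. By Lemma 1, these random functions are bounded and Hölder of every order less than 1, with deterministic constants.

**Lemma 2.** *The following hold uniformly for $|x_0|\le n\Delta/\sqrt{\log n}$.*

(i) *Let $\sqrt\Delta\le h\le1$. Let the $f_i$ be deterministic functions bounded by $C/h$ and supported in an interval of length $Ch$. For every $\delta>0$, w.o.p.*
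$$\Big|\frac1n\sum_i\Big(f_i(X_{i\Delta})-\int f_i\mu_i\Big)\Big|\le n^\delta(n\Delta)^{-1/2}.$$

(ii) *W.o.p., $\bar\mu\ge1/C$ on $[-1,2]$.*

**Proof.** (i) By Lemma 1(i), the conditional expectation of $\Delta\sum_{i\le j\le i+1/\Delta}|f_j(X_{j\Delta})|$ given the past at time $i\Delta$ is at most
$$C\Delta/h+C\Delta\sum_{1\le j\le1/\Delta}(j\Delta)^{-1/2}\le C.$$
Expanding the power and conditioning successively, we find that $\Delta\sum_{l\le i\Delta<l+1}|f_i(X_{i\Delta})|$ has $r$th moment at most $r!\,C^r$. The centred block sums with $l$ even are martingale differences, and so are those with $l$ odd. The inequalities of Burkholder and Markov give (i).

(ii) For a large constant $R_0$, Assumption A gives
$$E(|X_{l+1}|-|X_l|\mid X_l)\le-m_4/2+C1_{\{|X_l|\le R_0\}}.$$
The increments have bounded moments of all orders. Summing over $l\le n\Delta-2$ and applying Burkholder's inequality shows that, w.o.p., $|X_l|\le R_0$ for at least $n\Delta/C$ such integers $l$. We conclude by the lower bound in Lemma 1(i). □

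The next lemma shows that the bias of $Y_i$, which is $O(\sqrt\Delta)$ pointwise, largely cancels when averaged in space.

**Lemma 3.** *Let $h=2^{-j}$ for a level $j$. Let $\psi$ be a Lipschitz function supported in an interval of length $h$, with $|\psi|\le C/h$ and $|\psi'|\le C/h^2$. With probability $1-O(n^{-2})$,*
$$\Big|\frac1n\sum_i\psi(X_{i\Delta})\{Y_i-a(X_{i\Delta})\}\Big|\le C\Big(\sqrt{\frac{\log n}{nh}}+\frac\Delta h\Big).$$

**Proof.** By Itô's formula, $Y_i-a(X_{i\Delta})=\xi_i+\rho_i(X_{i\Delta})$, where the $\xi_i$ are martingale differences and
$$\rho_i(x)=\frac1\Delta\int_0^\Delta\!\!\int\mathsf p_{i\Delta,t}(x,y)\{2(y-x)b(i\Delta+t,y)+a(y)-a(x)\}\,dy\,dt.$$

(a) The $\xi_i$ have a uniformly bounded conditional exponential moment. By Lemma 2, $\sum_i\psi^2(X_{i\Delta})\le Cn/h$ w.o.p. Bernstein's inequality for martingales therefore bounds the contribution of the $\xi_i$ by $C\sqrt{\log n/(nh)}$.

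(b) We have $|\rho_i|\le C\sqrt\Delta$. By Lemma 2, we may replace $(\psi\rho_i)(X_{i\Delta})$ by $\int\psi\mu_i\rho_i$ at a cost $n^{\delta-1/2}$, which is less than $(nh)^{-1/2}$ for small $\delta$.

(c) Put $\phi=\psi\mu_i$ and $\Theta_t(x,y)=\phi(x)g_{a(x)t}(y-x)$. Replacing $\mathsf p_{i\Delta,t}(x,y)$ by $g_{a(x)t}(y-x)$ changes $\int\phi\rho_i$ by $O(\Delta)$. Now $\int\Theta_t(y,x)(y-x)\,dx=0$, and $a(y)-a(x)$ is antisymmetric. Hence
$$\Big|\int\phi\rho_i\Big|\le C\Delta+C\sup_{t\le\Delta}\iint|\Theta_t(x,y)-\Theta_t(y,x)|\,|y-x|\,dx\,dy.$$
We have $\|\phi\|_1\le C$ and $\|\phi(\cdot+z)-\phi\|_1\le C(|z|/h+|z|^{1-\delta})$, and $a$ is Lipschitz. The right-hand side is thus at most $C(\Delta/h+\Delta^{1-\delta/2})$, which is $O(\Delta/h)$ for small $\delta$. □

#### 2.1.2. Completion of the proof

Let $e_I$ be the uniform distance on $I$ from $a$ to the polynomials of degree at most $\kappa$. Write the normal equations for $\hat a_I$, divided by $n$, in the basis $(2^j(x-x_I))^l$, $0\le l\le\kappa$. By Lemma 2, their matrix and its inverse are bounded w.o.p. Apply Lemma 3 to $w_I$ times each basis function. For $\Lambda$ large, with probability $1-O(1/n)$,
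$$\sup_I|\hat a_I-a|\le C_1e_I+\lambda_j \tag{6}$$
for all levels $j$ and all dyadic $I\subset[-1,2]$ of length $2^{-j}$. The complementary event contributes $O(1/n)$ to the risk.

Let $j^*(x)$ be the smallest level at which the interval containing $x$ satisfies $C_1e_I\le\lambda_j$. By Appendix A.1,
$$\Big(\sum_{I\subset D,\ |I|=2^{-j}}e_I^p\Big)^{1/p}\le2^{-j(s-1/p)}\varepsilon_j,\qquad\|(\varepsilon_j)\|_{\ell_q}\le C. \tag{7}$$
In particular $j^*(x)$ exists, because $s-1/p>1$. Along nested intervals $e_I$ decreases and $\lambda_j$ increases. So (6) implies $\hat\jmath\le j^*$ and $|T_n-a|\le6\lambda_{j^*}$.

By (7), the set $\{x\in D:j^*(x)>j\}$ has measure at most $C2^{-jsp}\varepsilon_j^p\lambda_j^{-p}$, and it is empty unless $\lambda_j\le C2^{-j(s-1/p)}$. At the smallest level, $\lambda_j=O(z_n+r_n)$. Therefore
$$\|T_n-a\|_\gamma^\gamma\le C(z_n+r_n)^\gamma+C\sum_{j:\ \lambda_j\le C2^{-j(s-1/p)}}\min\{\lambda_j^\gamma,\ \lambda_j^{\gamma-p}2^{-jsp}\varepsilon_j^p\}.$$

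Since $\lambda_j$ is comparable to the larger of the two terms in (2), it suffices to bound this sum when $\lambda_j=\eta2^{j\nu}$, with $(\eta,\nu)=(\sqrt{\log n/n},1/2)$ or $(\Delta,1)$. According as $\nu(\gamma-p)-sp$ is negative, positive or zero, the $\gamma$th root of the sum is at most a constant times
$$\eta^{s/(s+\nu)},\qquad\eta^{(s-1/p+1/\gamma)/(s-1/p+\nu)},\qquad\text{or}\qquad\eta^{s/(s+\nu)}\ell_n.$$
The first two cases are geometric sums. The third follows from Hölder's inequality, as there are $O(\log n)$ terms. These bounds are $z_n$ and $r_n$ for the two choices of $(\eta,\nu)$. □

### 2.2. Proof of Theorem 2

#### 2.2.1. Two indistinguishable coefficients

Fix $v\in(m_1,m_2)$, an integer $N\ge1$, $c\in(0,c_N)$ and $m<m_0$. Let $h=h_n\le1$ be such that
$$\omega=\sqrt\Delta/h$$
is bounded by a positive power of $\Delta$. Let $f=f_n$ be smooth and supported in $D$, with $\|f\|_\infty\le m$ and $\|f^{(r)}\|_\infty\le C_rh^{-r}$ for all $r$. Set
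$$a_\pm=v(1\pm2c\Delta f').$$
These functions belong to $\mathscr U$, since $\Delta f'$ and $\Delta f''$ tend to 0 uniformly.

**Proposition 1.** *Suppose that one of the following holds:*

(i) *$\omega^{N+1}\le\Delta^{1/2+\delta}$ for some $\delta>0$;*

(ii) *$f$ is supported in an interval of length $O(h)$, and $nh(\Delta\omega^{2N+2}+\Delta^2)\to0$.*

*Then there are two finitely supported priors on $\mathscr V$, one for $a_+$ and one for $a_-$, under which the two laws of $X^{(n)}$ are at total variation distance $o(1)$.*

By the triangle inequality, it follows that if $a_\pm\in\Sigma$, then
$$\mathscr R_\gamma^*(\Sigma)\ge(1-o(1))\tfrac12\|a_+-a_-\|_\gamma=(1-o(1))\,2cv\Delta\|f'\|_\gamma. \tag{8}$$

**Proof of Theorem 2.** Choose $2^{j_0}\asymp\Delta^{-1/(1+s)}$ and $2^{j_1}\asymp\Delta^{-1/(1+s-1/p)}$, and let $h=2^{-j_1}$. Since $s-1/p>1$, $\omega$ is bounded by a positive power of $\Delta$. Hence (i) holds for $N$ large.

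Take a nonzero $\varphi\in\mathscr C_c^\infty(0,1)$ and a family of disjoint dyadic intervals in $D$, of which $n_j$ have length $2^{-j}$, $j\le j_1$. Let $f(x)=\epsilon\sum_I\varphi((x-x_I)/|I|)$, with $\epsilon$ a small constant. By Appendix A.1,
$$\|\Delta f'\|_{spq}\le C\epsilon\big\|\big(\Delta2^{j(1+s)}(n_j2^{-j})^{1/p}\big)_j\big\|_{\ell_q},\qquad\|\Delta f'\|_\gamma^\gamma\asymp\sum_j(\Delta2^j)^\gamma n_j2^{-j}.$$
We make the following choices.

- If $\gamma<p(1+s)$, or if $\gamma=p(1+s)$ and $q\le p$, take all the intervals of length $2^{-j_0}$.
- If $\gamma>p(1+s)$, take a single interval of length $2^{-j_1}$.
- If $\gamma=p(1+s)$ and $q>p$, take $n_j=\lfloor2^j(\Delta2^{j(1+s)})^{-p}(\log n)^{-p/q}\rfloor$ for $j$ in the middle third of $[j_0,j_1]$. These numbers tend to infinity and $\sum n_j2^{-j}\to0$, so the intervals can be chosen disjoint.

In each case $\|\Delta f'\|_{spq}\le C\epsilon$ and $\|\Delta f'\|_\gamma\asymp r_n$. Constants have zero Besov seminorm (see Appendix A.1), so $a_\pm\in B_{spq}$ for small $\epsilon$. We conclude by (8). □

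The rest of Section 2.2 proves Proposition 1.

#### 2.2.2. A change of variables between observations

There is $B\in\mathscr C_c^\infty(0,1)$ such that
$$|B'|\le1,\qquad\int_0^1(c-B(t))t^j\,dt=0\quad(0\le j<N). \tag{9}$$
To see this, give the polynomials of degree at most $N$ the $L_1(0,1)$ norm. The linear forms $Q\mapsto\int\theta Q$, with $\theta\in\mathscr C_c^\infty(0,1)$ and $|\theta|\le1$, form a convex set. By the Hahn–Banach theorem, this set is dense in the dual unit ball, so it contains the open ball. The form $Q\mapsto-c(Q(1)-Q(0))$ has norm $c/c_N<1$, and is therefore represented by some $\theta$. Take $B(t)=\int_0^t\theta$. The choice $Q=1$ gives $B(1)=0$, and integration by parts gives (9).

Fix $m_*\in(m_4,m_0)$ and a smooth function $b_*$ vanishing on $D$, with $|b_*|\le m_*$ and $b_*(x)=-m_*\operatorname{sgn}(x)$ for $|x|\ge m_5$.

We rescale one sampling interval. Let $\tau=\sqrt{v\Delta}$ and $\bar X_t=X_{(i+t)\Delta}/\tau$ for $0\le t\le1$. Put $\bar f(x)=f(\tau x)/v$ and $\bar b_*(x)=b_*(\tau x)/v$, so that $\bar f^{(r)}=O(\omega^r)$. Under $a_\pm$, the process $\bar X$ has diffusion coefficient $1\pm2c\tau\bar f'$ and drift $(\tau/v)\,b((i+t)\Delta,\tau x)$. Define
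$$\Phi_t^\pm(x)=x\pm\tau B(t)\bar f(x),\qquad\Gamma_t^\pm=\frac{1\pm2c\tau\bar f'\circ\Phi_t^\pm}{(\partial\Phi_t^\pm)^2},$$
where $\partial=\partial/\partial x$. Each $\Phi_t^\pm$ is a diffeomorphism, and $\Phi_0^\pm=\Phi_1^\pm$ is the identity.

For a smooth function $u(t,x)$ vanishing near $t=0$ and $t=1$, let $Z$ have generator $\frac12\partial^2+V_t$, where
$$V_t=M_t^\pm+\tau(\bar b_*+u_t)\partial,\qquad M_t^\pm=\tfrac12(\Gamma_t^\pm-1)\partial^2.$$
By Itô's formula, $\Phi_t^\pm(Z_t)$ has diffusion coefficient $1\pm2c\tau\bar f'$ and drift
$$\tau\big\{\pm B'\bar f+\bar b_*+u\,\partial\Phi_t^\pm\pm\tfrac12B\,\Gamma_t^\pm\bar f''\big\}\circ(\Phi_t^\pm)^{-1}.$$
At each point at most one of $\bar f$ and $\bar b_*$ is nonzero, and the last term is $O(\omega^2)$. Hence there is a constant $\epsilon_0>0$ such that, if $|u|\le\epsilon_0$, the corresponding $b$ satisfies the inequalities of Assumption A. It equals $b_*$ near both ends of the interval. Any choice of one such $u$ for each sampling interval thus defines an element of $\mathscr V$.

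The rescaled transition kernel between two observations is the kernel $K^\pm(u)$ of $Z$ from time 0 to time 1. We now expand it.

#### 2.2.3. Expansion of the transition kernel

Let $k=\Delta^\eta$ and $\varrho=\tau/k$, where $\eta>0$ is so small that
$$\omega\le k^2,\qquad\varrho\le k,\qquad\text{and, in case (i),}\quad\omega^{N+1}\le\tau k^{N+1}. \tag{10}$$

Let $\mathscr A$ be the set of sequences, indexed by $n$, of smooth functions $g(t,x)$ such that $\|\partial^rg\|_\infty=O(k^r)$ for every $r\ge0$. Let $\mathscr D$ be the set of operators
$$\sum_{l\ge1}g_l\,(k\partial)^l,\qquad g_l\in\mathscr A,$$
of order bounded in $n$. The set $\mathscr D$ is stable under sums and products. It is also stable under $\operatorname{ad}=[\frac12\partial^2,\cdot\,]$, because
$$\operatorname{ad}(g\partial^l)=g'\partial^{l+1}+\tfrac12g''\partial^l.$$

Taylor's formula gives
$$M_t^\pm=\pm\tau(c-B(t))\bar f'\partial^2+\tau^2\omega^2g^\pm\partial^2,\qquad g^\pm\in\mathscr A. \tag{11}$$
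Call $u$ a *control* if $u\in\mathscr A$, $|u|\le\epsilon_0$, and $u$ vanishes near $t=0$ and $t=1$. For every control,
$$M^\pm\in k\varrho\,\mathscr D,\qquad\tau(\bar b_*+u)\partial\in\varrho\,\mathscr D. \tag{12}$$

Fix an integer $R$ with $n^2k^{R/5}\to0$. Define
$$E_0=\mathrm{Id},\qquad E_{r+1}(t)=\int_t^1\{\operatorname{ad}E_r(t')+V_{t'}E_r(t')\}\,dt',\qquad\mathcal E(V)=\sum_{r=1}^RE_r(0).$$
Then $\mathcal E(V)=\sum_{j=1}^R\mathcal E_j(V,\dots,V)$, with multilinear maps $\mathcal E_j:\mathscr D^j\to\mathscr D$. Since $\operatorname{ad}$ is a derivation,
$$\begin{aligned}\mathcal E_1(V)&=\sum_{j\le R-1}\int_0^1\frac{t^j}{j!}\operatorname{ad}^jV_t\,dt,\\ \mathcal E_2(V,\tilde V)&=\sum_{j+j'\le R-2}\ \iint_{0<t<t'<1}\frac{t^j\,t'^{\,j'}}{j!\,j'!}(\operatorname{ad}^jV_t)(\operatorname{ad}^{j'}\tilde V_{t'})\,dt\,dt'.\end{aligned} \tag{13}$$

Write $\mathcal E^\pm(u)$ for $\mathcal E(V)$ with $V$ as in Section 2.2.2, and $\mathcal E^0(u)$ for the same operator with $M^\pm$ replaced by 0. Let $\mathsf G_t$ denote convolution with $g_t$.

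**Lemma 4.** *For every control $u$, the kernels $K^\pm(u)$ and $(\mathrm{Id}+\mathcal E^\pm(u))\mathsf G_1$ differ by $O(k^{R/5})$ in total variation, uniformly in the starting point.*

**Proof.** Let $\phi$ be bounded, with bounded derivatives of all orders. By construction,
$$\big(\partial_t+\tfrac12\partial^2+V_t\big)\sum_{r=0}^RE_r(t)\mathsf G_{1-t}\phi=\{\operatorname{ad}E_R(t)+V_tE_R(t)\}\mathsf G_{1-t}\phi.$$
By induction, the operator in braces has order at most $2R+2$, no term of order 0, and coefficients $O(k^R(1-t)^R)$. Also $\|\partial^l\mathsf G_{1-t}\phi\|_\infty\le C(1-t)^{-(l-1)/2}\|\phi'\|_\infty$ for $l\ge1$. The right-hand side is therefore at most $Ck^R(1-t)^{-1/2}\|\phi'\|_\infty$.

Let $\nu$ be the difference of the densities of the two kernels, at a given starting point. Itô's formula now gives $|\int\phi\nu|\le Ck^R\|\phi'\|_\infty$.

Lemma 1(i) and (ii), applied to $\bar X$ with $\delta=1/2$, show that the density of $K^\pm(u)$ has $L_1$ modulus of continuity $O(|z|^{1/4})$. The other density is a Gaussian times a polynomial with bounded coefficients, so the same is true of it. Thus
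$$\|\nu\|_1\le\|\nu*g_{\epsilon^2}\|_1+C\epsilon^{1/4}\le Ck^R/\epsilon+C\epsilon^{1/4}.$$
Take $\epsilon=k^{4R/5}$. □

**Lemma 5.** *In case (i), $\mathcal E^\pm(u)-\mathcal E^0(u)\in k\varrho^2\mathscr D$ for every control $u$.*

**Proof.** By (12), every multilinear term of degree at least 2 which contains $M^\pm$ lies in $k\varrho^2\mathscr D$. It remains to consider $\mathcal E_1(M^\pm)$.

The second term of (11) lies in $\omega^2\varrho^2\mathscr D$. For the first, (9) removes the terms $j<N$ of (13). The operator $\tau\operatorname{ad}^N(\bar f'\partial^2)$ has order at most $N+2$ and coefficients in $\tau\omega^{N+1}\mathscr A$. By (10), it belongs to
$$\tau\omega^{N+1}k^{-N-2}\mathscr D\subset k\varrho^2\mathscr D.$$
The terms $j>N$ follow, since $\operatorname{ad}$ preserves $\mathscr D$. □

#### 2.2.4. Proof of Proposition 1 in case (i)

The interaction of two oscillating controls produces errors of any prescribed shape. Quadratic interactions of modes are used in a similar spirit in control theory; see Agrachev and Sarychev (2005).

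**Lemma 6.** *Let $J\in\mathscr D$ be independent of $t$ and of order at most $R$. There are controls $u_\iota$, whose number does not depend on $n$, and bounded real weights $w_\iota$ with $\sum w_\iota=0$, such that*
$$\sum_\iota w_\iota\,\mathcal E^0(u_\iota)-\varrho^2J\in k\varrho^2\mathscr D.$$

**Proof.** It suffices to treat $J=g\,(k\partial)^l$. Choose $\theta_1\in\mathscr C_c^\infty(0,\frac12)$ with $\int\theta_1(t)t^j\,dt=1_{\{j=0\}}$ for $j\le R$. Below, $\epsilon>0$ is a constant, small enough for all the functions used to be controls.

If $l=1$, then (12) and (13) give
$$\frac\varrho\epsilon\{\mathcal E^0(\epsilon\theta_1g)-\mathcal E^0(0)\}\in\varrho^2g\,k\partial+\varrho^3\mathscr D.$$

Let $l\ge2$. Choose $\theta_2\in\mathscr C_c^\infty(\frac12,1)$ with $\int\theta_2(t)t^j\,dt=j!\,1_{\{j=l-2\}}$ for $j\le R$. For time-independent $f_1,f_2\in\mathscr A$,
$$\frac1{4\epsilon^2}\sum_{e_1,e_2=\pm1}e_1e_2\,\mathcal E^0(\epsilon e_1\theta_1f_1+\epsilon e_2\theta_2f_2)\in\tau^2(f_1\partial)\operatorname{ad}^{l-2}(f_2\partial)+\varrho^3\mathscr D.$$
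Indeed, only the terms which are odd in both $f_1$ and $f_2$ survive. The quadratic one is given by (13), and the others lie in $\varrho^3\mathscr D$.

The leading term is bilinear in $(f_1,f_2)$. Subtracting two such combinations therefore yields its real part for complex $f_1,f_2$. Take $f_1=(-\mathrm i)^{l-2}g\,e^{-\mathrm ikx}$ and $f_2=e^{\mathrm ikx}$. We have $\operatorname{ad}^j(e^{\mathrm ikx}\partial)=e^{\mathrm ikx}(\mathrm ik\partial-k^2/2)^j\partial$, so the leading term is
$$\varrho^2g\,(k\partial+\mathrm ik^2)(k\partial+\mathrm ik^2/2)^{l-2}\,k\partial.$$
Its real part belongs to $\varrho^2J+k^2\varrho^2\mathscr D$. Since $\varrho\le k$, the lemma follows. □

We claim that, for each $j\ge1$, there are probability measures $\pi_\pm$ on a bounded number of controls, giving mass $1-O(k)$ to the control 0, such that
$$\int\mathcal E^+d\pi_+-\int\mathcal E^-d\pi_-=k^j\varrho^2J_j+J_j'. \tag{14}$$
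Here $J_j\in\mathscr D$ has order at most $R$, and $J_j'\in\mathscr D$ contains only powers $(k\partial)^l$ with $l>R$.

For $j=1$, take $\pi_\pm=\delta_0$ and use Lemma 5. Given (14), apply Lemma 6 to $J_j$, and write $w_\iota=w_\iota^+-w_\iota^-$ with $w_\iota^\pm\ge0$ bounded. Add
$$k^j\sum_\iota w_\iota^-(\delta_{u_\iota}-\delta_0)\ \text{ to }\pi_+,\qquad k^j\sum_\iota w_\iota^+(\delta_{u_\iota}-\delta_0)\ \text{ to }\pi_-.$$
These remain probability measures for large $n$. By Lemma 5, modulo $k^{j+1}\varrho^2\mathscr D$, the left-hand side of (14) changes by $-k^j\sum w_\iota\mathcal E^0(u_\iota)$. By Lemma 6, this cancels $k^j\varrho^2J_j$ to the same precision. The claim follows.

Take $j=R$. The right-hand side of (14) then has coefficients $O(k^R)$. By Lemma 4, the kernels $\int K^\pm d\pi_\pm$ differ by $O(k^{R/5})$ in total variation, uniformly in the starting point.

Now draw the controls of the $n$ sampling intervals independently from $\pi_\pm$. This defines the two priors on $\mathscr V$. Under them, $X^{(n)}/\tau$ is a Markov chain with kernel $\int K^\pm d\pi_\pm$. The two laws are thus at distance $O(nk^{R/5})=o(1)$. □

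#### 2.2.5. Proof of Proposition 1 in case (ii)

Take $u=0$ on every interval. The coefficients of $V$ and all their derivatives in $x$ are $O(\tau)$. Hence $(\mathrm{Id}+\mathcal E^\pm(0))\mathsf G_1$ has density $g_1(y-x)\{1+\Pi_x^\pm(y-x)\}$, where the $\Pi_x^\pm$ are polynomials of bounded degree with coefficients $O(\tau)$. By (9), (11) and (13), the coefficients of $\Pi_x^+-\Pi_x^-$ are $O(\tau\omega^{N+1}+\tau^2)$. They vanish when $x\notin\operatorname{supp}\bar f$.

Restrict both densities to $|y-x|\le\log n$ and normalize them. By Lemma 4, this gives Markov kernels within $O(k^{R/5})$ of $K^\pm(0)$. Their $\chi^2$ divergence at $x$, and hence their Kullback divergence, is at most
$$C(\Delta\omega^{2N+2}+\Delta^2)\,1_{\operatorname{supp}\bar f}(x).$$

By Lemma 1(i), the chain with kernel $K^+(0)$ visits $\operatorname{supp}\bar f$ at most $Cnh$ times on average. The same holds for the modified chain, because $n^2k^{R/5}\to0$. By the chain rule and (ii), the Kullback divergence between the two modified chains tends to 0. Each is within $O(nk^{R/5})$ of the corresponding original chain, and Pinsker's inequality completes the proof. □

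### 2.3. Proof of Theorem 3

Define $h$ by
$$Lh^s=2c_Nm_0m_2\Delta/h, \tag{15}$$
so that $\omega=\sqrt\Delta/h\asymp\Delta^{(s-1)/(2(s+1))}$. We must show that the minimax risk is equivalent to $K_sLh^s$.

#### 2.3.1. The lower bound

Let $\epsilon>0$. Take a nearly extremal function in the definition of $K_s$, mollify it, multiply it by a slowly varying cutoff and renormalize. This gives $G\in\mathscr C_c^\infty$ with $\|G\|_\infty<1$, $[G']_s\le1$ and $G'(0)\ge K_s-\epsilon$. For $f(x)=m_0G((x-\frac12)/h)$ and $c<c_N=c_{N+1}$,
$$a_\pm(x)=v\pm\frac{cv}{c_Nm_2}\,Lh^s\,G'\Big(\frac{x-1/2}h\Big)$$
belongs to $\mathscr H(s,L)$.

We apply Proposition 1 with $N+1$ in place of $N$. If $N+2>(s+1)/(s-1)$, condition (i) holds. Otherwise $\vartheta<N+2\le(s+1)/(s-1)$, and the definition of $\vartheta$ gives
$$A<2+\frac1{1+s},\qquad A<1+\frac1{1+s}+(N+2)\frac{s-1}{s+1}.$$
Then $nh\Delta^2\to0$ and $nh\Delta\omega^{2N+4}\to0$, which is condition (ii).

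Apply (8), and then let $c\uparrow c_N$, $v\uparrow m_2$ and $\epsilon\downarrow0$.

#### 2.3.2. The upper bound

(a) *A preliminary estimator.* Apply (6) to the first $\lfloor n/\log n\rfloor$ observations, with $\kappa\ge s$ and $2^{-j}\asymp h$. Since $A>(1+2s)/(1+s)$, the error is $O(h^s)$. Choose the closest point in a finite $h^s$-net of $\mathscr H(s,L)\cap\mathscr U$ for the uniform norm on $[-1,2]$. We obtain $\hat a\in\mathscr H(s,L)\cap\mathscr U$ such that, with probability $1-O(\log n/n)$,
$$|\hat a-a|\le C_2h^s\quad\text{on }[-1,2]. \tag{16}$$

The last observation used is $O(n\Delta/\log n)$ w.o.p., so Lemma 2 applies to the rest of the sample. We condition on the first part, restart the clock, and again write $n$ for the number of remaining observations. From now on $\hat a$ is deterministic and satisfies (16). All bounds are uniform in $\hat a$ and in $z\in D$.

(b) *Estimation of local averages.* We use Hermite polynomials of the increments after a change of scale, a device familiar from Aït-Sahalia (2002).

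**Lemma 7.** *Let $d$ be an integer with $1\le d<\vartheta$, and let $Q(t)=\sum_{j=0}^dq_jt^j$ satisfy $Q(1)-Q(0)=1$. Let $\psi=\chi^{(d-1)}$ with $\chi\in\mathscr C_c^\infty$. There is a statistic $S$ such that, w.o.p.,*
$$\Big|S-\int\psi(u)(a-\hat a)(z+hu)\,du\Big|\le\Big(2m_0m_2\|\psi'\|_1\int_0^1|Q|+o(1)\Big)\frac\Delta h.$$

**Proof.** Let $v=\hat a(z)$, $F(x)=\int_z^x(v/\hat a)^{1/2}$ and $Z=F(X)$. This process has diffusion coefficient $v+\tilde a$ and drift $\tilde b$, where
$$\tilde a\circ F=v(a-\hat a)/\hat a,\qquad\tilde b(t,F(\cdot))=F'b+\tfrac12F''a.$$
The functions $\hat a'$ are equicontinuous. Hence, for $|y|\le Ch$,
$$|\tilde a(y)|\le C\Delta/h,\qquad|\tilde b(t,y)-\tfrac12F''(z)a(z)|\le m_0+o(1). \tag{17}$$
Lemma 1 applies to $Z$, and Lemma 2 transfers to it through $F$. In this proof $\mathsf p$, $\mu_i$ and $\bar\mu$ refer to $Z$. In particular $\bar\mu(0)\ge1/C$ w.o.p.

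Define $H_j$ by $H_j(y,w)g_w(y)=(-w)^jg_w^{(j)}(y)$, and set
$$U=\frac1{nh}\sum_i\sum_{j=0}^d\frac{2q_j}{(j+1)\Delta}\Big(-\frac h{v\Delta}\Big)^{j-1}\chi^{(d-j)}\Big(\frac{Z_{i\Delta}}h\Big)H_{j+1}(Z_{(i+1)\Delta}-Z_{i\Delta},v\Delta).$$
We have $\partial_yH_j=jH_{j-1}$ and $\partial_wH_j=-\frac12\partial_y^2H_j$. By Itô's formula, the conditional mean of the last factor given $Z_{i\Delta}=x$ is
$$(j+1)\int_0^\Delta\!\!\int\mathsf p_{i\Delta,t}(x,y)\Big\{H_j(y-x,vt)\,\tilde b(i\Delta+t,y)+\frac j2H_{j-1}(y-x,vt)\,\tilde a(y)\Big\}dy\,dt.$$

The $i$th term of the sum in $U$ vanishes unless $|x|\le Ch$. In that case $|\tilde a(y)|\le C(\sqrt\Delta+|y-x|)$. The term therefore has conditional $L_r$ norms $O(\omega^{1-d})$ and conditional mean $O(\omega^{1-d}\sqrt\Delta)$. For any $\delta>0$, we can make the following replacements in $U$, w.o.p.

1. Replace each term by its conditional mean. By Rosenthal's inequality and Lemma 2, the cost is $\omega^{1-d}n^\delta(nh)^{-1/2}$.
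2. Replace evaluation at $Z_{i\Delta}$ by integration against $\mu_i(x)\,dx$. By Lemma 2, the cost is $\omega^{1-d}n^{\delta-1/2}$.
3. Replace $\mathsf p_{i\Delta,t}(x,y)$ by $g_{vt}(y-x)$, and $\mu_i(x)$ by $\mu_i(y)$. By Lemma 1, the cost is $O(\omega^{1-d}\Delta^{1-\delta})$.

The condition $d<\vartheta$ says precisely that $nh\Delta\omega^{2d}$ and $\omega^{2d}/\Delta$ both exceed a positive power of $n$. For small $\delta$, all three costs are thus $o(\omega\sqrt\Delta)=o(\Delta/h)$.

Next we integrate by parts in $x$, using
$$H_j(y-x,vt)\,g_{vt}(y-x)=(vt)^j\,\partial_x^j\,g_{vt}(y-x).$$
Write $\psi_t=\psi*g_{vt\omega^2}$, and substitute $y=hu$ and $t\mapsto t\Delta$. We obtain
$$U=\frac1n\sum_i\int_0^1\!\!\int\Big\{Q'(t)\psi_t(u)\,\tilde a(hu)-\frac{2v\Delta}hQ(t)\psi_t'(u)\,\tilde b((i+t)\Delta,hu)\Big\}\mu_i(hu)\,du\,dt+o\Big(\frac\Delta h\Big).$$

Outside a fixed bounded interval, the integrals of $|\psi_t|$ and $|\psi_t'|$ are smaller than any power of $\Delta$. By (17), we may therefore replace $\psi_t$ by $\psi$ and $\mu_i(hu)$ by $\mu_i(0)$ at a cost $o(\Delta/h)$. Since $\int\psi'=0$, we may also subtract the constant $\frac12F''(z)a(z)$ from $\tilde b$. As $\int_0^1Q'=1$ and $v\le m_2$, this gives
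$$\Big|U-\bar\mu(0)\int\psi(u)\tilde a(hu)\,du\Big|\le\Big(2\bar\mu(0)\,m_0m_2\|\psi'\|_1\int_0^1|Q|+o(1)\Big)\frac\Delta h.$$

For bounded $u$, we have $F(z+hu)=hu+O(h^2)$. A change of variables and (16) then give
$$\int\psi(u)\tilde a(hu)\,du=\int\psi(u)(a-\hat a)(z+hu)\,du+O(h^{s+1}).$$
Finally, $\hat\mu=(nh)^{-1}\sum_i1_{[0,h]}(Z_{i\Delta})$ equals $\bar\mu(0)+o(1)$ w.o.p., by Lemma 2. Take $S=U/\hat\mu$, with $S=0$ if $\hat\mu=0$. □

Now let $\psi\in\mathscr C_c^\infty$ be arbitrary. Choose $\zeta\in\mathscr C_c^\infty$ with integral 1 and vanishing moments of orders $1,\dots,N$, and put $\zeta_r=r^{-1}\zeta(\cdot/r)$. Then $\psi-\psi*\zeta_r$ is the $(N-1)$th derivative of a function in $\mathscr C_c^\infty$, and $\|(\psi*\zeta_r)'\|_1=O(1/r)$.

Apply Lemma 7 to $\psi-\psi*\zeta_r$ with $d=N$ and the optimal $Q$ in (4). Apply it to $\psi*\zeta_r$ with $d=1$ and $Q(t)=t$. Taking $r$ large and using (15), we get for each $\eta>0$ a statistic $S_\psi$ such that, w.o.p.,
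$$\Big|S_\psi-\int\psi(u)(a-\hat a)(z+hu)\,du\Big|\le(\|\psi'\|_1+\eta)Lh^s. \tag{18}$$

(c) *Recovery of $a(z)$.* What remains is a problem of optimal recovery, as in Donoho (1994). The set
$$\mathscr G=\{g:\ [g]_s\le1,\ |g|\le C_2/L\text{ on }[-1,1]\}$$
is compact for locally uniform convergence. Suppose that $g\in\mathscr G$ and $|\int\psi g|\le\|\psi'\|_1$ for all $\psi\in\mathscr C_c^\infty$. Letting $\psi$ approach indicators of intervals shows that $g$ has a primitive bounded by 1. Hence $|g(0)|\le K_s$.

By compactness, for each $\epsilon>0$ there are a finite set $\Psi\subset\mathscr C_c^\infty$ and $\eta>0$ such that, for $g\in\mathscr G$,
$$\Big|\int\psi g\Big|\le\|\psi'\|_1+\eta\ \text{ for all }\psi\in\Psi\quad\Longrightarrow\quad|g(0)|\le K_s+\epsilon.$$

Call an element of $\mathscr H(s,L)\cap\mathscr U$ *compatible* if it satisfies (16) and (18), in place of $a$, for all $\psi\in\Psi$. If $a_1$ and $a_2$ are compatible, the implication above applies to
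$$g(u)=\frac{(a_1-a_2)(z+hu)}{2Lh^s}.$$
So the values at $z$ of the compatible functions form an interval of length at most $2(K_s+\epsilon)Lh^s$. Let $T(z)$ be its midpoint, or $m_1$ if it is empty. The true $a$ is compatible w.o.p., and then $|T(z)-a(z)|\le(K_s+\epsilon)Lh^s$.

Do this on a grid of mesh $1/n$ in $D$, and extend $T$ as a step function. The interpolation error and the exceptional events contribute $O(\log n/n)=o(h^s)$ to the risk. Since $\epsilon$ is arbitrary, Theorem 3 follows. □

## Appendix

### A.1. Besov balls

For an integer $r>s$, let $\omega_r(g,t)_p$ be the $r$th modulus of smoothness in $L_p(D)$. We use the seminorm
$$\|g\|_{spq}=\big\|\big(2^{ls}\omega_r(g,2^{-l})_p\big)_{l\ge0}\big\|_{\ell_q},\qquad r=\lfloor s\rfloor+1,$$
and set $B_{spq}=\{g:\|g\|_{spq}\le L\}$. The size of $a$ itself is controlled by $\mathscr U$. Theorems 1 and 2 hold equally for a ball of the full norm whose interior contains a constant $v\in(m_1,m_2)$. We refer to DeVore and Lorentz (1993) for Whitney's theorem and the discrete Hardy inequality.

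To obtain (7), let $\Pi_J$ be a best $L_p(J)$ approximation of $a$ of degree at most $\kappa$. Whitney's theorem gives
$$\sum_{|J|=2^{-l}}\|a-\Pi_J\|_{L_p(J)}^p\le C\,\omega_r(a,2^{-l})_p^p.$$
Telescoping along nested intervals and comparing norms of polynomials, we get for $|I|=2^{-j}$
$$e_I\le C\sum_{l\ge j}2^{l/p}\Big(\sum_{J\subset I,\ |J|=2^{-l}}\|a-\Pi_J\|_{L_p(J)}^p\Big)^{1/p}.$$
Since $s>1/p$, the inequalities of Minkowski and Hardy yield (7).

Conversely, suppose that $g=\sum_jg_j$ with $\|g_j\|_p+2^{-jr}\|g_j^{(r)}\|_p\le2^{-js}\varepsilon_j$. Then
$$\omega_r(g,2^{-l})_p\le C\sum_j\big(1\wedge2^{(j-l)r}\big)2^{-js}\varepsilon_j,$$
and so $\|g\|_{spq}\le C\|(\varepsilon_j)\|_{\ell_q}$. This is the bound used in Section 2.2.1.

### A.2. The constants $c_N$

Replacing $Q(t)$ by $\frac12(Q(t)-Q(1-t))$ preserves the constraint in (4) and does not increase the $L_1$ norm. We may thus take $Q(t)=(t-\frac12)\,\Pi((2t-1)^2)$, which gives
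$$c_{2j+1}=c_{2j+2}=\frac14\min\Big\{\int_0^1|\Pi|:\ \deg\Pi\le j,\ \Pi(1)=1\Big\}.$$
For $j=0$ the minimum is 1. For $j=1$ it is $\sqrt2-1$, attained when $\Pi$ vanishes at $1-1/\sqrt2$.

In general, the sign of a minimizer is orthogonal to $(1-x)x^l$ for $0\le l<j$. A minimizer therefore changes sign at least $j$ times and has degree exactly $j$. Hence $c_{2j+1}<c_{2j-1}$ for $j\ge1$.
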